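# A Short Convergence Proof for Inexact Proximal Gradient Methods in Non-convex and Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact proximal gradient methods are used when the proximal operator of a regularizer is too costly to evaluate exactly. Gu, Wang, Huo and Huang (2018) gave finite, linear and sublinear rates for an accelerated method of this kind under a Kurdyka-Łojasiewicz (KL) condition. Their argument passes through a bound on approximate subgradients, a uniformized KL lemma and an implicit recursion. We give a short, self-contained proof that needs none of these. Under their error rule, the new objective value is at most a Moreau envelope of the objective at the current point. Testing this inequality at the nearest point of a sublevel set gives the linear and sublinear rates. The constants are at least as good as the original ones and do not depend on the error level. The proof uses no convexity.

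## 1 Introduction

Regularized learning models lead to the problem

$$\min_{x\in\mathbb R^N} f(x)=g(x)+h(x),$$

where the loss $g$ is smooth, the regularizer $h$ is non-smooth, and neither has to be convex. Each iteration of a proximal gradient method solves a subproblem involving $h$. For regularizers such as the trace Lasso or a rank constraint, one would like to solve it only approximately.

Schmidt, Le Roux and Bach (2011) analyzed such inexact methods for convex problems. Gu et al. (2018) studied a basic method (IPG) and an accelerated method (AIPG) for non-convex problems. Their main theorem, Theorem 3 of their paper, states that AIPG keeps the three KL rates of the exact method when the error is a small multiple of the squared step length.

Their proof applies the KL inequality at the computed point. It therefore needs a small approximate subgradient there, which comes from a lemma of Schmidt et al. for convex $h$. It then adapts the uniformized KL lemma of Bolte, Sabach and Teboulle (2014), and refers to Li and Lin (2015) for the solution of an implicit recursion.

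In this paper we work with function values instead. The error rule implies

$$f(x_{k+1})\le f(u)+b\|u-x_k\|^2\qquad\text{for every }u,$$

with a constant $b$ and no error term. The KL inequality supplies a nearby point $u$ with a prescribed lower value. Substituting this point gives the rate.

**Contributions.**

1. We prove the main theorem of Gu et al. from two elementary lemmas, both proved here. No outside convergence result is used.
2. The same proof gives more. It covers every proper lower semicontinuous $h$. The linear and sublinear rates need only the ordinary KL property, and they remain valid at the largest permitted error, where the original bounds are void.

We also derive the two preliminary results of Gu et al., on critical points and on the rate of IPG. The main proof does not depend on them.

## 2 Related Works

The usual KL analysis combines sufficient decrease with a subgradient bound at the new iterate (Attouch, Bolte and Svaiter 2013). Frankel, Garrigos and Peypouquet (2015) solved the resulting recursion, and Li and Lin (2015) applied this analysis to an accelerated method.

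For inexact steps, Yao et al. (2017) studied cluster points and step lengths. Bonettini, Prato and Rebegoldi (2020) and Khanh et al. (2023) built KL analyses on envelopes, for convex and weakly convex $h$ respectively. Xu, Li and Pong (2026) gave a general framework based on approximate subgradients of weakly convex functions. These last three works also prove convergence of the iterates, which is not part of the theorem considered here.

Both of our lemmas have known sources. For exact steps, Lemma 1 is the comparison inequality used by Nesterov (2013), who takes $u$ on a segment towards a minimizer of a convex objective. Lemma 2 is a known error bound (Azé and Corvellec 2004; Bolte et al. 2010; see also Jin 2023), and our proof of it is a smoothed form of the usual argument by Ekeland's (1974) principle. Bolte et al. (2017) used error bounds to obtain rates for convex problems.

For $\theta=\frac12$, exact steps and convex $h$, our contraction factor appears as an intermediate envelope estimate in Cortild and Ketels (2026), whose final rate in that setting is sharper. They differentiate a time-dependent envelope, following Chen et al. (2022).

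What we add is the observation that the error rule of Gu et al. leaves the comparison inequality intact, so that the two lemmas suffice for all the rates.

## 3 Preliminaries

**Lipschitz smoothness.** Throughout, $\nabla g$ is $L$-Lipschitz, $h:\mathbb R^N\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $0<\gamma<1/L$. We write

$$a=\frac1{2\gamma}-\frac L2,\qquad b=\frac1{2\gamma}+\frac L2,\qquad\text{so that }0<a\le b.$$

**Subdifferentials.** The symbol $\partial$ denotes the Fréchet subdifferential: $d\in\partial h(p)$ means $h(u)\ge h(p)+\langle d,u-p\rangle-o(\|u-p\|)$. Thus $\partial f=\nabla g+\partial h$. If a differentiable function lies below $f$ near $p$ and equals $f$ at $p$, its gradient at $p$ belongs to $\partial f(p)$. A point $p$ is *critical* if $0\in\partial f(p)$.

For convex $h$, the $\varepsilon$-subdifferential is

$$\partial_\varepsilon h(u)=\{d:\ h(y)\ge h(u)+\langle d,y-u\rangle-\varepsilon\ \text{ for all }y\}.\tag{1}$$

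Gu et al. define it only for convex $h$ and $\varepsilon>0$. In the main theorem we fix $\varepsilon>0$ and allow $\partial_\varepsilon h$ to be any set-valued map such that

$$d\in\partial h(p),\quad u_j\to p,\quad h(u_j)\to h(p)\quad\Longrightarrow\quad \operatorname{dist}(d,\partial_\varepsilon h(u_j))\to0.\tag{2}$$

For convex $h$ the map (1) qualifies, because it contains $d$ as soon as $h(u)-h(p)-\langle d,u-p\rangle\le\varepsilon$. Hence so does the version $\partial_\varepsilon(h+\frac\rho2\|\cdot\|^2)(u)-\rho u$ for $\rho$-weakly convex $h$. For arbitrary $h$ one may take $\bigcup_{\|p-u\|<\varepsilon}\partial h(p)$.

**KL property.** Let $\varphi(t)=\frac C\theta t^\theta$, with $C>0$ and $\theta\in(0,1]$.

**Definition 1.** The function $f$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a neighborhood $U$ of $\bar x$ such that

$$\varphi'\big(f(u)-f(\bar x)\big)\operatorname{dist}\big(0,\nabla g(u)+\partial h(u)\big)\ge1$$

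for all $u\in U$ with $f(\bar x)<f(u)<f(\bar x)+\eta$. It has the *$\varepsilon$-KL property* if the same holds with $\partial_\varepsilon h$ in place of $\partial h$.

Taking $u_j=p$ in (2) shows that the $\varepsilon$-KL property implies the KL property.

## 4 Inexact Proximal Gradient Algorithms

Let $\operatorname{Prox}^\varepsilon_{\gamma h}(y)$ be the set of points at which $\frac1{2\gamma}\|\cdot-y\|^2+h$ is within $\varepsilon$ of its infimum. Both algorithms of Gu et al. compute, for $k=1,2,\dots$,

$$v_{k+1}\in\operatorname{Prox}^{\varepsilon_k}_{\gamma h}\big(x_k-\gamma\nabla g(x_k)\big).$$

We write $s_k=\|v_{k+1}-x_k\|$.

### 4.1 Basic Version

IPG sets $x_{k+1}=v_{k+1}$. We number its iterates from $x_1$ rather than $x_0$.

### 4.2 Accelerated Version

AIPG starts from $x_0=x_1=z_1$, $t_0=0$ and $t_1=1$. It also computes

$$y_k=x_k+\tfrac{t_{k-1}}{t_k}(z_k-x_k)+\tfrac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),$$

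$$z_{k+1}\in\operatorname{Prox}^{\varepsilon_k}_{\gamma h}\big(y_k-\gamma\nabla g(y_k)\big),\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{4t_k^2+1}\Big).$$

It sets $x_{k+1}=z_{k+1}$ if $f(z_{k+1})\le f(v_{k+1})$, and $x_{k+1}=v_{k+1}$ otherwise. Our proofs use only the consequence $f(x_{k+1})\le f(v_{k+1})$.

## 5 Convergence Analysis

The theorems are numbered as in Gu et al., and Theorem 3 is the main one. All proofs are in the Appendix.

### 5.1 Convergence of IPG and AIPG

**Theorem 1.** *Suppose that $\sum_k\varepsilon_k<\infty$ and $\inf_kf(x_k)>-\infty$. For IPG and AIPG:*

1. *$s_k\to0$, and every cluster point of $\{x_k\}$ is critical.*
2. *If $h$ is convex, then $\operatorname{dist}\big(0,\nabla g(v_{k+1})+\partial_{\varepsilon_k}h(v_{k+1})\big)\to0$, with $\partial_{\varepsilon_k}h$ given by (1).*

**Remark 1.** For IPG, item 2 is the limit formula of Gu et al. For AIPG they write $x_k$ in place of $v_{k+1}$, and that version can fail (Example 3).

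### 5.2 Convergence Rates of IPG

**Theorem 2.** *Let $\Delta=f(x_1)-\inf f<\infty$, $E_m=\sum_{k=1}^m\varepsilon_k$ and $c=\frac1\gamma-\frac L2$. For IPG:*

1. *If $h$ is convex, then*
$$\frac1m\sum_{k=1}^m\|x_{k+1}-x_k\|^2\le\frac1m\left(\frac1c\sqrt{\frac{2E_m}\gamma}+\sqrt{\frac{\Delta+E_m}c}\right)^2.$$
2. *For any $h$,*
$$\frac1m\sum_{k=1}^m\|x_{k+1}-x_k\|^2\le\frac{\Delta+E_m}{am}.$$

**Remark 2.** Item 2 is the original bound. Item 1 implies the original bound because the square root is subadditive. It gives the rate $O(1/m)$ for summable $\varepsilon_k$, where the original requires summable $\sqrt{\varepsilon_k}$.

### 5.3 Convergence Rates of AIPG

**Theorem 3.** *Let $\{x_k\}$ be a bounded sequence generated by AIPG or IPG with $\varepsilon_k\le\alpha s_k^2$, where $0\le\alpha\le a$. Suppose that $f$ has the $\varepsilon$-KL property, or just the KL property, at each cluster point. Then $f(x_k)$ is nonincreasing and has a finite limit $f^*$. With $r_k=f(x_k)-f^*$ and $K=4bC^2$:*

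1. *If $\theta=1$ and the $\varepsilon$-KL property holds, there is $k_1$ such that $r_k=0$ and $x_k$ is critical for all $k>k_1$.*
2. *If $\theta\in[\frac12,1)$, there is $k_2$ such that for all $k>k_2$,*
$$r_k\le\Big(\frac K{1+K}\Big)^{k-k_2}r_{k_2}.$$
3. *If $\theta\in(0,\frac12)$, there is $k_3$ such that for all $k>k_3$,*
$$r_k\le\Big(\frac{2K}{(k-k_3)(1-2\theta)}\Big)^{\frac1{1-2\theta}}.$$

**Remark 3 (the original bounds).** In items 2 and 3, Gu et al. bound $r_k$ by

$$\Big(\frac{d_1C^2}{1+d_1C^2}\Big)^{k-k_2}\big(f(v_{k_2})-f^*\big)\qquad\text{and}\qquad\Big(\frac C{(k-k_3)d_2(1-2\theta)}\Big)^{\frac1{1-2\theta}},$$

where $d_1=(2b+\sqrt{2\alpha/\gamma})^2/(a-\alpha)$ and $d_2\le1/(2d_1C)$. Since $d_1\ge4b^2/a\ge4b$, we have $K\le d_1C^2$ and $2K\le C/d_2$. Also $f(x_{k_2})\le f(v_{k_2})$. So Theorem 3 implies both bounds. (Their first bound is printed with $v_k$ for $v_{k_2}$. This is a misprint, since it would force $r_k=0$ whenever $x_k=v_k$.)

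**Remark 4 (the original hypotheses).** Two points left implicit by Gu et al. are explicit here.

- Boundedness is absent from their statement. Their proof uses it when it lets the iterates approach a compact set, and it cannot simply be dropped (Example 1).
- For convex $h$, our $\varepsilon$-KL property with (1) is theirs, and a single $\varepsilon>0$ suffices. For non-convex $h$ their $\partial_\varepsilon h$ is undefined, and using (1) unchanged would make the theorem false (Example 2). Our proof covers every definition that satisfies (2).

## 6 Conclusion

Under the error rule of Gu et al., an inexact proximal gradient step does at least as well as a Moreau envelope of the objective. Together with an elementary bound on the distance to sublevel sets, this gives their rates for AIPG. The argument requires no convexity and no estimate of subgradients in terms of the step length.

## Appendix

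### A.1 The comparison inequality

**Lemma 1.** *For IPG and AIPG, and for every $u\in\mathbb R^N$,*

$$f(x_{k+1})+as_k^2\le f(u)+b\|u-x_k\|^2+\varepsilon_k.\tag{3}$$

*Proof.* Let

$$Q_k(u)=g(x_k)+\langle\nabla g(x_k),u-x_k\rangle+\tfrac1{2\gamma}\|u-x_k\|^2+h(u).$$

Since $|g(u)-g(x_k)-\langle\nabla g(x_k),u-x_k\rangle|\le\frac L2\|u-x_k\|^2$, we have

$$f(u)+a\|u-x_k\|^2\le Q_k(u)\le f(u)+b\|u-x_k\|^2.$$

Up to a constant, $Q_k$ is the objective of the subproblem that defines $v_{k+1}$. Hence $f(x_{k+1})+as_k^2\le Q_k(v_{k+1})\le Q_k(u)+\varepsilon_k$, which gives (3). ∎

In particular, $f(x_k)$ is finite for $k\ge2$. The main theorem needs only this lemma and Section A.3.

### A.2 Critical points and the rate of IPG

*Proof of Theorem 1.* Take $u=x_k$ in (3). Summing over $k\ge 2$ gives $\sum s_k^2<\infty$. Moreover, $f(x_k)+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, so $f(x_k)$ has a limit $f^*$. At a cluster point $\bar x$, lower semicontinuity and (3) give $f(\bar x)\le f^*\le f(u)+b\|u-\bar x\|^2$ for all $u$. So $\bar x$ is critical.

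Now let $h$ be convex, and let $p$ minimize $Q_k$. Then $w=(x_k-p)/\gamma-\nabla g(x_k)$ belongs to $\partial h(p)$, and

$$Q_k(u)-Q_k(p)=\tfrac1{2\gamma}\|u-p\|^2+\big[h(u)-h(p)-\langle w,u-p\rangle\big].\tag{4}$$

Both terms are nonnegative, so at $u=v_{k+1}$ each is at most $\varepsilon_k$. This recovers the lemma of Schmidt et al.: $\|v_{k+1}-p\|\le\sqrt{2\gamma\varepsilon_k}$ and $w\in\partial_{\varepsilon_k}h(v_{k+1})$. Finally,

$$\|\nabla g(v_{k+1})+w\|\le2bs_k+\sqrt{2\varepsilon_k/\gamma}\to0.\qquad∎$$

*Proof of Theorem 2.* Item 2 is the sum of (3) with $u=x_k$.

For item 1, take $u=x_k$ in (4). We have $Q_k(x_k)=f(x_k)$, $Q_k(p)\ge f(x_{k+1})+as_k^2-\varepsilon_k$ and $\|x_k-p\|^2\ge s_k^2-2s_k\sqrt{2\gamma\varepsilon_k}$. Therefore

$$cs_k^2\le f(x_k)-f(x_{k+1})+\varepsilon_k+s_k\sqrt{2\varepsilon_k/\gamma}.$$

Put $S=(\sum_{k=1}^ms_k^2)^{1/2}$. Summing and applying the Cauchy-Schwarz inequality gives $cS^2\le\Delta+E_m+S\sqrt{2E_m/\gamma}$. Hence $S\le\frac1c\sqrt{2E_m/\gamma}+\sqrt{(\Delta+E_m)/c}$. ∎

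### A.3 The rates of AIPG

**Lemma 2.** *Let $F:\mathbb R^N\to(-\infty,+\infty]$ be lower semicontinuous, and let $r=F(x)\in(0,\infty)$. Suppose that $\varphi'(F(u))\operatorname{dist}(0,\partial F(u))\ge1$ whenever $\|u-x\|\le2\varphi(r)$ and $0<F(u)\le r$. Then*

$$\operatorname{dist}\big(x,\{F\le\ell\}\big)\le\varphi(r)-\varphi(\ell)\qquad\text{for all }\ell\in[0,r].$$

*Proof.* Fix $0<\delta\le\varphi(r)$. The function $\omega(u)=\sqrt{\|u-x\|^2+\delta^2}$ is smooth, and $\|\nabla\omega\|<1$ everywhere. The function

$$\Psi=\varphi(\max\{F,\ell\})+\omega$$

is lower semicontinuous and coercive, so it has a minimizer $p$. From $\Psi(p)\le\Psi(x)=\varphi(r)+\delta$ we get

$$F(p)\le r,\qquad\|p-x\|\le\varphi(r)-\varphi(\ell)+\delta\le2\varphi(r).$$

Suppose that $F(p)>\ell$. Near $p$ we then have $F>\ell$, and so $F\ge\varphi^{-1}(\Psi(p)-\omega)$, with equality at $p$. Thus $-\nabla\omega(p)/\varphi'(F(p))\in\partial F(p)$. As $\|\nabla\omega(p)\|<1$, this contradicts the hypothesis. Hence $F(p)\le\ell$. Let $\delta\to0$. ∎

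*Proof of Theorem 3.* Since $\varepsilon_k\le as_k^2$, the error cancels in (3):

$$f(x_{k+1})\le f(u)+b\|u-x_k\|^2\qquad\text{for all }u.\tag{5}$$

Taking $u=x_k$ shows that $f(x_k)$ is nonincreasing. Call its limit $f^*$. At any cluster point $\bar x$, lower semicontinuity and (5) give

$$f(\bar x)\le f^*\le f(u)+b\|u-\bar x\|^2\qquad\text{for all }u.$$

So $f^*=f(\bar x)$ is finite and $\bar x$ is critical.

If some $r_k$ vanishes, so do all later ones, and (5) shows that these iterates are critical. All three items then hold. Assume from now on that $r_k>0$ for all $k$.

*Item 1.* Along a subsequence $x_k\to\bar x$ we have $h(x_k)\to h(\bar x)$. Applying (2) to $d=-\nabla g(\bar x)\in\partial h(\bar x)$ gives $\operatorname{dist}(0,\nabla g(x_k)+\partial_\varepsilon h(x_k))\to0$ along this subsequence. But the $\varepsilon$-KL property with $\varphi'\equiv C$ eventually keeps this distance at least $1/C$. So this case cannot occur.

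*One inequality for items 2 and 3.* For all large $k$, the hypothesis of Lemma 2 holds with $F=f-f^*$ and $x=x_k$. Otherwise it would fail along a subsequence converging to some $\bar x$. Since $r_k\to0$, that would contradict the KL property at $\bar x$.

We may therefore take for $u$ in (5) a point of $\{F\le\ell\}$ nearest to $x_k$. For all large $k$ this gives

$$r_{k+1}\le\ell+b\big(\varphi(r_k)-\varphi(\ell)\big)^2\qquad\text{for every }\ell\in[0,r_k].\tag{6}$$

It remains to choose $\ell$.

*Item 2.* On $(0,1]$ we have $\varphi'(t)\le Ct^{-1/2}$. Once $r_k\le1$, (6) therefore gives $r_{k+1}\le\ell+K(\sqrt{r_k}-\sqrt\ell)^2$. With $q=K/(1+K)$ and $\ell=q^2r_k$, this reads

$$r_{k+1}\le\big(q^2+K(1-q)^2\big)r_k=qr_k.$$

Iterate from a large index $k_2$.

*Item 3.* Put $\beta=1-2\theta$ and $\tau=2r_k^\beta/K$, which tends to $0$. Take $\ell=(1-\tau)r_k$. By concavity of $\varphi$, for large $k$,

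$$b\big(\varphi(r_k)-\varphi(\ell)\big)^2\le b\,\varphi'(\ell)^2\tau^2r_k^2=\tfrac12(1-\tau)^{2\theta-2}\,\tau r_k\le\tfrac34\tau r_k.$$

So (6) gives $r_{k+1}\le(1-\tau/4)r_k$. By Bernoulli's inequality,

$$r_{k+1}^{-\beta}\ge r_k^{-\beta}\Big(1+\frac{\beta\tau}4\Big)=r_k^{-\beta}+\frac\beta{2K}.$$

Summing from a large index $k_3$ yields $r_k^{-\beta}\ge(k-k_3)\beta/(2K)$, as claimed. ∎

### A.4 Examples for Remarks 1 and 4

These one-dimensional examples explain the form of the statements. The proofs above do not use them.

**Example 1 (boundedness).** Let $g(x)=2x+\sin x$ and $h=0$. Since $g'\ge1$, the $\varepsilon$-KL property holds everywhere with $\varphi(t)=t$. Yet (5) with $u=x_k-\frac1{2b}$ gives $f(x_{k+1})\le f(x_k)-\frac1{4b}$ for every $k$, so there is no finite termination.

**Example 2 (formula (1) for non-convex $h$).** Let $g(x)=x^2+3\cos x$ and $h(x)=-x^2/2-3\cos x$, so that $L=5$ and $f(x)=x^2/2$. As $h$ has no affine minorant, all the sets (1) are empty. The $\varepsilon$-KL inequality would then hold vacuously with $\theta=1$.

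Take $\varepsilon_k=\alpha s_k^2$ with $0<\alpha\le a$, and let $v_{k+1}$ minimize $Q_k$ exactly. If $x_k\ne0$, then $Q_k'(x_k)=x_k\neq0$. Also $Q_k'(0)=g'(x_k)-x_k/\gamma\neq0$, because $|g'(x_k)|\le L|x_k|$. Hence $v_{k+1}\notin\{0,x_k\}$ and $\varepsilon_k>0$, which leaves room to choose $z_{k+1}\ne0$. Starting from $x_1\neq0$, we get $f(x_k)>0$ for all $k$. But minimizing over $u$ in (5) gives $f(x_{k+1})\le\frac{2b}{1+2b}f(x_k)$, so $f^*=0$.

**Example 3 (the index in Theorem 1).** Let $g=0$, $h(x)=|x|$, $\gamma=1$ and $\varepsilon_k=4^{-k}$. Then $x_k=z_k=v_k=2\varepsilon_k$ is a valid run of AIPG. Indeed, each proximal center $y$ satisfies $|y|\le\frac12$, so the subproblem is minimized at $0$. Its excess at $u=x_{k+1}$ is $u+u^2/2-uy\le2u=\varepsilon_k$. However, $\partial_{\varepsilon_k}h(x_k)=[\frac12,1]$ for every $k$.
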